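# Global synchronization of passivity-based phase-locked loops under a time-varying grid frequency

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the phase-locked loop (PLL) of a converter connected to a strong grid and ask when it acquires lock from an arbitrary initial guess while the grid frequency $\omega(t)$ keeps varying. We treat the generalized synchronous reference frame (SRF) and arctangent (ATAN) PLLs of Zonetti et al., with a locally Lipschitz proportional action. Their (almost) global synchronization is shown to persist if the rate of change of frequency (RoCoF) tends to zero and $\limsup\omega(t)^2/t$ is below an explicit, optimal constant. Under the same growth condition, which every bounded frequency meets, a small persistent RoCoF leaves a small ultimate error. For the two conventional loops we find the exact RoCoF threshold, for all gains. Below it, every solution of the ATAN-PLL locks, while every solution of the SRF-PLL has bounded errors and almost every one locks. Above it, some periodic frequency makes at least one solution slip forever.

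## I. Introduction

Grid-following converters rely on a PLL to estimate the angle and frequency of the grid voltage. As converter-interfaced generation replaces synchronous machines, the inertia of the grid drops and its frequency moves faster. After a fault or a reconnection, the PLL may therefore have to recover from a large error while the frequency is changing.

For a constant frequency the global picture is well understood. Convergence of the proportional-integral loop goes back to Viterbi [2]; see [3], [4] for Lyapunov proofs and lock-in ranges, and Rantzer [5] for almost global stability. Zonetti, Gomis-Bellmunt, Prieto-Araujo and Cheah-Mañe [1] used passivity to construct two families of loops, the gSRF-PLL and the gATAN-PLL. Their main result is that, at constant frequency, all solutions of both families converge to the equilibria.

Less is known for a varying frequency. An ultimate bound for the ATAN-PLL is derived in [1, Section V] from a Lyapunov function defined on one period of the phase error, and tuning rules that mitigate the RoCoF are given in [6]. Planar comparison systems yield exact asymptotic gains and estimates of the lock-in domain of the SRF-PLL under voltage perturbations [7], [8]. Constant frequency ramps are treated in [2], [9]. General almost global robustness results [10] require ultimate boundedness under the disturbance, which fails here for an arbitrarily small constant RoCoF (Remark III.6). We know of no earlier result for these loops that covers all initial conditions and a persistently varying frequency of arbitrary shape.

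This paper extends the global theorem of [1] to such frequencies. With the strong-grid model of [1], a locally Lipschitz proportional action, and the growth condition $\limsup\omega^2/t<8D$ for an explicit constant $D$, we prove the following.

1. Both families synchronize (almost) globally if the RoCoF tends to zero, and up to a small error if it is small. The constant $8D$ is optimal for every loop (Proposition III.4 and Corollary III.5).
2. For the conventional SRF-PLL, the critical slope of a *constant* ramp is the exact RoCoF threshold for boundedness of all solutions under *arbitrary* admissible frequencies. Below it, almost all solutions lock (Propositions IV.3 and IV.4).
3. For the conventional ATAN-PLL, the exact threshold for locking of all solutions is $\pi K_I\tanh\big(\pi K_P/(2\sqrt{4K_I-K_P^2})\big)$ if $K_P^2<4K_I$, and $\pi K_I$ otherwise (Proposition V.3).

Averaging of the pull-in process [2], comparison with extremal inputs [7], and the storage function of [1] are known tools. The new step is to show that, below the thresholds, each cycle of a persistently slipping solution moves the integrator of the PLL in the same direction, however the frequency varies. To sustain the slipping, the frequency would have to run away.

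Section II sets up the problem and Section III treats the generalized loops. Sections IV and V give the exact thresholds. Section VI evaluates them on an example, and Section VII lists what remains open.

**Notation.** A dot denotes the derivative with respect to time and a prime the derivative with respect to the phase error $\delta$. Unless stated otherwise, $\delta$ is a real number and is not reduced modulo $2\pi$. "Null" and "almost every" refer to Lebesgue measure. "Eventually" means for all sufficiently large $t$.

## II. Problem setup

As in [1], the current control is ideal and the grid is strong, so the PLL measures a balanced voltage of constant amplitude. With $\delta$ the angle estimation error and $\hat\omega$ the integrator state, the loops of [1] read

$$\dot\delta=\hat\omega-\omega(t)-K_P\Phi(f(\delta)),\qquad \dot{\hat\omega}=-K_If(\delta).\tag{II.1}$$

For the gSRF-PLL, $f=\sin$. For the gATAN-PLL, $f$ is $2\pi$-periodic with $f(\delta)=\delta$ on $[-\pi,\pi)$. The voltage amplitude is absorbed in $\Phi$ and in the gains $K_P,K_I>0$. The conventional SRF- and ATAN-PLL have $\Phi=\mathrm{Id}$. We make three assumptions.

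**Assumption II.1.** $\Phi$ is locally Lipschitz and $s\Phi(s)>0$ for $s\ne0$.

**Assumption II.2.** $\omega$ is locally absolutely continuous, and $|\dot\omega(t)|\le\eta$ for almost all sufficiently large $t$.

**Assumption II.3.** The frequency satisfies

$$\limsup_{t\to\infty}\frac{\omega(t)^2}{t}<8D,\qquad D:=\frac{K_PK_I}{2\pi}\int_{-\pi}^{\pi}f\,\Phi(f)\,d\delta .$$

Every bounded frequency satisfies Assumption II.3, whatever its range. For the conventional loops, $8D=4K_PK_I$ (SRF) and $8D=\frac{8}{3}\pi^2K_PK_I$ (ATAN).

From now on time is measured in units of $K_I^{-1/2}$ and frequencies in units of $K_I^{1/2}$. Put

$$x:=\hat\omega-\omega,\quad u:=-\dot\omega,\quad k:=\frac{K_P}{\sqrt{K_I}},\quad \rho:=\frac{\eta}{K_I},\quad g:=k\,\Phi\circ f .$$

Then (II.1) becomes

$$\dot\delta=x-g(\delta),\qquad \dot x=u-f(\delta),\tag{II.2}$$

with $|u|\le\rho$ eventually. Assumption II.3 keeps its form, with $D$ the mean of $fg$ over a period. We write $v:=\dot\delta$.

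Solutions are absolutely continuous and satisfy (II.2) almost everywhere. They are unique for the gSRF-PLL. For the gATAN-PLL, $g(-\pi)<0<g(\pi^-)$, so at each point of discontinuity at least one of the one-sided vector fields points away from the line of discontinuity. Solutions thus exist for all $t\ge0$. They need not be unique, and our statements cover all of them.

If $|u|\neq\pi$ almost everywhere, a gATAN solution spends a null set of times at odd multiples of $\pi$. Indeed, almost everywhere on that set $\dot\delta=0$, hence $x=g(-\pi)$, hence $\dot x=0$ and $u=-\pi$.

The *reflection* $(\delta,x,u)\mapsto-(\delta,x,u)$ replaces $\Phi(s)$ by $-\Phi(-s)$ and preserves $D$ and the assumptions. It allows us to treat only one direction of motion.

A *turn* is a time interval on which $\delta$ increases from an odd multiple of $\pi$ to the next, with $v>0$ in the interior. We denote by $T$ its duration and by $x_0$ the initial value of $x$. The decrease of $\hat\omega$ over the turn is

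$$I:=\int f(\delta(t))\,dt .$$

**Problem II.4.** Determine for which $\rho$ the solutions of (II.2) stop slipping cycles, whatever the initial condition, and bound the remaining error.

## III. Generalized PLLs

Assumption II.1 is in force throughout. We begin with the behavior at large frequency errors.

**Proposition III.1.** Let $|u|<\pi$ and define

$$F(\delta):=\int_{-\pi}^\delta f,\qquad G(\delta):=\int_{-\pi}^\delta (fg-D),\qquad p:=x+\frac{F(\delta)}{x}+\frac{G(\delta)}{x^2}.$$

There are $R_0,C_0>0$, depending only on the loop, such that for $x\ge R_0$

$$\dot\delta\ge1,\qquad |\dot p-u+D/x|\le C_0/x^2 .\tag{III.1}$$

Moreover, turns satisfy $x_0I/T\to D$ as $x_0\to\infty$, uniformly in $u$.

*Proof.* The functions $F,G$ are periodic and Lipschitz, and they vanish at odd multiples of $\pi$. For $x\ge1+\sup|g|$ we have $\dot\delta\ge1$, so the chain rule applies almost everywhere. Since $|\dot x|\le2\pi$,

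$$\dot p=u-f+\frac{f\,(x-g)}{x}+\frac{(fg-D)(x-g)}{x^2}+O(x^{-2})=u-\frac Dx+O(x^{-2}).$$

On a turn with large $x_0$ we have $T=O(1/x_0)$ and $x=x_0+O(1/x_0)$. At both ends $p=x$. Hence $I=\int(u-\dot p)\,dt=T\,(D/x_0+O(x_0^{-2}))$. ∎

The next proposition is the only place where the growth condition is used.

**Proposition III.2.** Let Assumptions II.2 and II.3 hold with $\rho<\pi$. No solution consists, from some time on, of infinitely many consecutive turns with the following property:

$$\text{for every }R\text{ there is }\varepsilon_R>0\text{ such that }x_0\le R\ \Rightarrow\ I\ge\varepsilon_RT.\tag{III.2}$$

*Proof.* Suppose that $[t_n,t_{n+1}]$ are such turns. Then $t_n\to\infty$. Put $x_n:=x(t_n)$ and $L_n:=-\hat\omega(t_n)$. At the end of a turn $x\ge g(\pi^-)\ge0$, so we may assume $x_n\ge0$.

Fix $D_1\in(0,D)$. By Proposition III.1 and (III.2), there is $C>0$ such that, for large $n$,

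$$L_{n+1}-L_n\ge \frac{D_1(t_{n+1}-t_n)}{x_n+C}.$$

Choose $c>0$ with $c^2<8D$ and $|\omega(t)|\le c\sqrt t$ eventually. Then $0\le x_n\le c\sqrt{t_n}-L_n$ for large $n$. As $L_n$ increases, $\ell:=\liminf L_n/\sqrt{t_n}$ lies in $[0,c]$.

For any $\varepsilon>0$ and large $n$ we have $x_n+C\le(c+\varepsilon-\ell)\sqrt{t_n}$, and therefore

$$L_{n+1}-L_n\ge\frac{2D_1}{c+\varepsilon-\ell}\left(\sqrt{t_{n+1}}-\sqrt{t_n}\right).$$

Summation gives $\ell\ge2D_1/(c+\varepsilon-\ell)$. Thus $8D_1\le4\ell(c+\varepsilon-\ell)\le(c+\varepsilon)^2$. Letting $D_1\to D$ and $\varepsilon\to0$ contradicts $c^2<8D$. ∎

We also need to know that remaining near the wrong equilibrium is exceptional.

**Proposition III.3.** Consider the gSRF-PLL with a fixed locally integrable $u$, and let $\beta<\pi/2$. The initial conditions for which $\delta$ eventually remains within $\beta$ of an odd multiple of $\pi$ form a null set.

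*Proof.* The flow between two times is bi-Lipschitz. By periodicity and countable additivity, it suffices to show that for each integer $n$ the following closed set is null: the states at time $n$ for which $|\delta(t)-\pi|\le\beta$ for all $t\ge n$.

Suppose that two such states have the same $\delta$ and differ by $\Delta x(n)>0$. The difference of the two solutions satisfies

$$\Delta\dot\delta=\Delta x+b(t)\Delta\delta,\qquad \Delta\dot x=c(t)\Delta\delta,$$

with $b$ bounded and $c\ge\cos\beta>0$. Hence $\Delta\delta>0$ and $\Delta x$ increases for $t>n$. The first equation then gives $\liminf\Delta\delta>0$, and the second gives $\Delta x\to\infty$. This makes $\Delta\delta$ unbounded, a contradiction.

The set thus meets each vertical line at most once, and is null by Fubini's theorem. ∎

We can now state the main result for the two families.

**Proposition III.4.** For every $\varepsilon\in(0,1)$ there is $\rho_\varepsilon>0$, depending only on $\varepsilon$ and the loop, with the following property. Under Assumptions II.1–II.3 with $\rho\le\rho_\varepsilon$, every solution of (II.2) eventually remains within $\varepsilon$ of a point $(n\pi,0)$, $n\in\mathbb Z$. The integer $n$ is even for every solution of the gATAN-PLL, and for almost every initial condition of the gSRF-PLL.

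*Proof.* Take $\rho\le1$. Choose $R_1\ge R_0$ such that $I/T\ge D/(2x_0)$ whenever $x_0\ge R_1$. A solution with $x\ge R_1$ eventually would contradict Proposition III.2. By reflection, every solution has $|x|\le R_1$ at arbitrarily late times.

Now work modulo $2\pi$. Let $E=\{(0,0)\}$ for the gATAN-PLL and $E=\{(0,0),(\pi,0)\}$ for the gSRF-PLL. The storage function of [1] satisfies

$$W:=\tfrac12x^2+\int_0^\delta f,\qquad \dot W=ux-fg .$$

The compact set $K:=\{W\le R_1^2/2+\pi^2\}$ contains $\{|x|\le R_1\}$. Let $M\ge1$ bound $|x|$ on unit time intervals starting in $K$. On such an interval $W$ increases by at most $M\rho$.

We claim that for each $\varepsilon\in(0,1)$ there is $\mu(\varepsilon)\in(0,\varepsilon^2]$ with this property. If $M\rho\le\mu(\varepsilon)$ and the state at time $t$ lies in $K$ at distance at least $\varepsilon$ from $E$, then $\int_t^{t+1}fg\ge2\mu(\varepsilon)$, and consequently

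$$W(t+1)\le W(t)-\mu(\varepsilon).\tag{III.3}$$

Otherwise there are solutions on $[0,1]$, starting at such states, with $\|u_j\|_\infty\to0$ and $\int_0^1fg\to0$. They are equi-Lipschitz, so a subsequence converges uniformly. Away from the zeros of $f$, the product $fg$ is bounded below by a positive constant. The limit phase is therefore a constant zero of $f$. There $g$ is continuous and vanishes, so the first equation of (II.2) gives $x\equiv0$ in the limit. The limit starts in $E$, which is a contradiction.

Fix a small $\varepsilon$ and put $\mu:=\mu(\varepsilon)$. Choose $\varepsilon_1<\varepsilon$ so that $|W-W(e)|\le\mu/4$ on the $\varepsilon_1$-ball around each $e\in E$. Let $M\rho\le\min\{\mu/4,\mu(\varepsilon_1)\}$.

Sample a solution at unit intervals, starting from a late time at which it lies in $K$. If a sample lies in the ball around $e$, the next has $W\le W(e)+\mu/2$. If it lies in no ball, $W$ drops by at least $\mu(\varepsilon_1)$. So the samples stay in $K$ and visit the balls infinitely often.

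If some sample lies in the ball around $(0,0)$, then $W\le\mu/2\le\varepsilon^2/2$ at all later samples.

Otherwise the loop is a gSRF-PLL and the ball around $(\pi,0)$ is visited infinitely often. Since $W(\pi,0)=2$, all samples after the first visit have $W\le2+\mu/2$. They also have $W\ge2-\mu/4$, since from a lower level no return to that ball is possible. By (III.3) they all lie within $\varepsilon$ of $E$, and hence of $(\pi,0)$.

In both cases Gronwall's inequality keeps the solution within $O(\varepsilon)$ of the same point between samples. Rescaling $\varepsilon$ and applying Proposition III.3 completes the proof. ∎

The following corollary contains the constant-frequency convergence results of [1], for $\Phi$ as in Assumption II.1.

**Corollary III.5.** Let Assumptions II.1 and II.3 hold, and let Assumption II.2 hold for every $\eta>0$. Then every solution converges to a point $(n\pi,0)$, with $n$ even for all solutions (gATAN) or almost all initial conditions (gSRF).

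The strict inequality in Assumption II.3 cannot be relaxed. For every loop and $\omega(t)=\sqrt{8D(t+t_0)}$ with $t_0\ge2D$, we have $|x|\to\infty$ on a nonempty open set of initial conditions.

*Proof.* The first part follows by letting $\varepsilon\to0$ in Proposition III.4.

For the second, after reflection $u=\sqrt{2D/(t+t_0)}\le1$. Since $p-x=O(1/x)$, (III.1) gives $\dot p\ge u-D/p-C/p^2$ for large $x$ and some $C>0$. Let $\beta(t):=\sqrt{2D(t+t_0)}+B$, with $B>C/D$ large. Then $u-\dot\beta=D/(\beta-B)$. While $x$ is large and $p\ge\beta$,

$$\dot p-\dot\beta\ge\frac{D}{\beta-B}-\frac D\beta-\frac C{\beta^2}\ge\frac{DB-C}{\beta^2}>0 .$$

Every solution with $x(0)$ large therefore keeps $p>\beta$, and $x\to\infty$. ∎

**Remark III.6.** By (III.1), any constant $u\in(0,\pi)$ drives all solutions with large $x(0)$ to infinity. A bound on the RoCoF alone, however small, thus gives no global result.

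## IV. SRF-PLL

For the conventional SRF-PLL, (II.2) is $\ddot\delta+k\cos\delta\,\dot\delta+\sin\delta=u$. While $v>0$, we regard $v$ as a function of $\delta$:

$$v'=-k\cos\delta+\frac{u-\sin\delta}{v}.\tag{IV.1}$$

For $\lambda\in(0,1]$, a *$\lambda$-orbit* is a positive solution of (IV.1) with $u\equiv\lambda$. By scalar comparison, a motion with $u\le\lambda$ cannot cross a $\lambda$-orbit upwards as $\delta$ increases. Put

$$\alpha_\lambda:=\arcsin\lambda,\qquad \sigma_\lambda:=\pi-\alpha_\lambda,\qquad r:=\sin\delta-\lambda,\qquad y:=v+kr .$$

We drop the index on $\alpha$ and $\sigma$ when it is $\lambda$. On a $\lambda$-orbit, $y'=-r/v$ and $(y^2/2)'=-r-kr^2/v$. If the orbit is defined on $[\sigma-2\pi,\sigma]$, integration gives

$$v(\sigma)^2-v(\sigma-2\pi)^2=4\pi\lambda-2k\int_{\sigma-2\pi}^{\sigma}\frac{r^2}{v}\,d\delta .\tag{IV.2}$$

Define

$$\rho_S(k):=\sup\{\lambda\in(0,1):\text{ there is a }2\pi\text{-periodic }\lambda\text{-orbit}\}.$$

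This is the critical ramp of the classical theory of swept acquisition [2], [9], where it is usually described through a saddle connection. We use only the definition just given.

**Proposition IV.1.** Let $\lambda_0\in(0,1)$ satisfy $4\sqrt\pi\lambda_0<k(1-\lambda_0^2)$. For every small $a>0$ there are $\lambda\in[\lambda_0,1)$ and a periodic $\lambda$-orbit $\Gamma$ with $\Gamma(\sigma)=a$. In particular,

$$\frac{k}{2\sqrt\pi+\sqrt{4\pi+k^2}}\le\rho_S(k)\le1 .\tag{IV.3}$$

*Proof.* Let $U$ be the set of $\lambda\in[\lambda_0,1]$ for which the $\lambda$-orbit with $v(\sigma-2\pi)=a$ extends to $\sigma$ and has $v(\sigma)>a$. This set is relatively open. It contains $1$, because then $r\le0$, so that $y$ increases and $v\ge y$.

For $\lambda\in U$,

$$y^2\le a^2-2\int_{\sigma-2\pi}^{\alpha}r\,d\delta=a^2+2(\pi+2\alpha)\sin\alpha+4\cos\alpha\le a^2+4\pi .$$

Thus $0<v\le k(H-r)$, where $H:=\sqrt{a^2+4\pi}/k$. By (IV.2),

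$$\lambda>\frac1{2\pi}\int\frac{r^2\,d\delta}{H-r}=\lambda-H+\frac{H^2}{\sqrt{(H+\lambda)^2-1}} .$$

This means $2H\lambda>1-\lambda^2$, so $\lambda_0\notin U$ for small $a$.

Let $\lambda<1$ be the largest element of $[\lambda_0,1]\setminus U$, and take $\lambda_j\downarrow\lambda$. The corresponding functions $e_j=v_j^2/2$ are uniformly bounded and solve

$$e'=-r-k\cos\delta\,\sqrt{2e}$$

with parameter $\lambda_j$. After shifting their intervals, a subsequence converges to a $C^1$ solution $e\ge0$ on $[\sigma-2\pi,\sigma]$ with $e(\sigma-2\pi)=a^2/2\le e(\sigma)$.

At an interior zero of $e$ we would have $e'=0$, hence $\delta=\alpha$. This is impossible, since $e'<0$ on $(\alpha,\pi/2)$. So the limit is a $\lambda$-orbit with $v(\sigma)\ge a$, and $\lambda\notin U$ forces equality. ∎

The next proposition is the central estimate of the paper.

**Proposition IV.2.** Let $\Gamma$ be a periodic $\lambda$-orbit, with $\lambda\in(0,1)$. The turns with $u\le\lambda$ and $v\ge\Gamma$ satisfy (III.2).

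*Proof.* We first show that every $\lambda$-orbit $v\ge\Gamma$ has

$$I=\int_{-\pi}^\pi\frac{\sin\delta}{v}\,d\delta>0 .$$

These orbits exist on all of $[-\pi,\pi]$ and depend continuously on $v(0)$. On $\Gamma$ itself, $I=\lambda T>0$. It therefore suffices to exclude an orbit with $I=0$.

Suppose there is one, and put $a:=v(-\pi)$, $b:=v(\pi)$ and $c:=(a+b)/2$. Since $x=v$ at $\pm\pi$, we have $b-a=\lambda T-I=\lambda T$.

*Step 1: the gain in speed.* The difference $z:=v-\Gamma\ge0$ satisfies $z'=rz/(v\Gamma)$. On $[-\pi,-\pi/2]$ this gives $z\le z(-\pi)\le a$. On $[\pi/2,\pi]$ it gives $z\le z(\sigma)\le v(\sigma)\le b$, because $v'\ge0$ on $[\sigma,\pi]$.

Multiply (IV.1) by $v$, integrate, and subtract the same identity for $\Gamma$. This yields

$$\frac{b^2-a^2}{2}=-k\int_{-\pi}^\pi z\cos\delta\,d\delta\le k(a+b).$$

Hence

$$\lambda T\le2k,\qquad \lambda T\le 2c .\tag{IV.4}$$

*Step 2: three identities.* Let the turn occupy the time interval $[-T/2,T/2]$, and let $t_0$ be the time at which $\delta=0$. Put

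$$s:=\sin\delta(t),\qquad \xi(t):=-\int_{-T/2}^ts,\qquad m:=\xi(t_0),\qquad N:=\int\xi\,dt,\qquad Q:=\int s^2dt .$$

Since $I=0$, $\xi$ vanishes at both ends. Thus $N=\int ts\,dt$ and $2m=\int|s|\,dt$. Moreover,

$$v=c+\lambda t+\xi-ks .$$

We have $\int v\,dt=2\pi$, $\int sv\,dt=0$ and $\int_{t_0}^{T/2}sv\,dt=2$. Using $s=-\dot\xi$, these become

$$cT+N=2\pi,\qquad kQ=\lambda N,\tag{IV.5}$$

$$2=cm+\frac{m^2}2+\int_{t_0}^{T/2}(\lambda ts-ks^2)\,dt .\tag{IV.6}$$

In particular $N>0$, and $Q\le2N/T$ by (IV.4).

*Step 3: bounds on the terms of (IV.6).* The Cauchy–Schwarz inequality gives $4m^2\le TQ\le2N$, so $m^2/2\le N/4$. Next,

$$0\le\int\Big(|s|-\frac14-\frac{|t|}T\Big)^2dt\le Q-m-\frac{2N}T+\frac{13}{48}T,$$

so $m\le13T/48$.

On $[t_0,T/2]$ we have $s\ge0$. The integrand in (IV.6) is thus nonpositive for $t\le0$, and at most $\lambda^2t^2/(4k)$ for $t>0$. By (IV.4), its integral is at most $\lambda^2T^3/(96k)\le cT/24$. Altogether,

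$$2\le\frac{13}{48}cT+\frac N4+\frac{cT}{24}\le\frac5{16}(cT+N)=\frac{5\pi}8<2,$$

a contradiction.

*Step 4: varying inputs.* Consider a turn with $u\le\lambda$ and $v\ge\Gamma$, and let $\bar v$ be the $\lambda$-orbit with $\bar v(0)=v(0)$. By comparison, $v\ge\bar v$ on $[-\pi,0]$ and $v\le\bar v$ on $[0,\pi]$. Hence $I$ is at least the corresponding integral for $\bar v$, which is a positive continuous function of $v(0)\in[\Gamma(0),\infty)$.

If $x_0=v(-\pi)\le R$, then $v(0)$ is bounded, because $v'\le k+2/\min\Gamma$. So $I$ has a positive lower bound. Since $T\le\int_{-\pi}^\pi d\delta/\Gamma$, (III.2) follows. ∎

To describe the ultimate error, release the system from rest at $\delta=-A$, with $A\in[0,\pi]$ and $u\equiv\rho$. Let $P(A)$ be the position at which it first comes to rest again, or its limit position if it never does.

**Proposition IV.3.** Let $k>0$ and $0<\rho<\rho_S(k)$. Then $P$ has a largest fixed point $A_\rho\in[\alpha_\rho,\sigma_\rho)$. Under Assumptions II.2 and II.3, every solution $(\delta,x)$ of the SRF-PLL is bounded, and for some $n\in\mathbb Z$ one of the following holds:

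- (a) $\limsup_{t\to\infty}|\delta(t)-2n\pi|\le A_\rho$;
- (b) $\limsup_{t\to\infty}|\delta(t)-(2n+1)\pi|<\pi/2$.

For each $\omega$, alternative (b) occurs only for a null set of initial conditions.

*Proof.* Choose $\lambda\in(\rho,1)$ with a periodic $\lambda$-orbit $\Gamma$. We consider only times after which $|u|\le\rho$.

*Step 1: no perpetual rotation.* By (IV.2), a $\lambda$-orbit defined on $[\sigma-2\pi,\sigma]$ satisfies

$$v(\sigma)^2-v(\sigma-2\pi)^2=-2k\int r^2\Big(\frac1v-\frac1\Gamma\Big)d\delta .$$

Orbits are ordered. So for each $a_0\in(0,\Gamma(\sigma))$ there is $\mu>0$ such that, for these orbits,

$$v(\sigma-2\pi)\le a_0\ \Rightarrow\ v(\sigma)^2\le v(\sigma-2\pi)^2-\mu .\tag{IV.7}$$

Suppose a solution has $v>0$ from some time on and $\delta\to\infty$. If it then ever lay below $\Gamma$, comparison and (IV.7) would lower $v^2$ by a fixed amount between successive crossings of $\sigma$ modulo $2\pi$, which is impossible. Thus $v\ge\Gamma$, and this contradicts Propositions IV.2 and III.2.

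By reflection, every solution with $v\neq0$ eventually has a finite limit $\delta_\infty$. Any finite limit satisfies

$$|\sin\delta_\infty|\le\rho,\tag{IV.8}$$

since otherwise $|x|\to\infty$ and $\delta$ is unbounded.

*Step 2: a barrier.* By (IV.7), the $\lambda$-orbit through $(\sigma-2\pi,a)$ does not extend to $\sigma$ when $a$ is small. It tends to zero at some $B\in[\alpha,\sigma]$, as it cannot do so where $r<0$. For $u\equiv\lambda$, the point $(\delta,v)=(\sigma,0)$ is a hyperbolic saddle with a single stable branch on its left. So $B=\sigma$ for at most one $a$. Fix such an orbit $\Lambda$ with $B<\sigma$.

Call a *swing* a maximal time interval with $v>0$ that starts from $v=0$. No swing starts in $[\alpha_\rho,\sigma_\rho)$ modulo $2\pi$, because there $\dot v\le kv$ while $v>0$. That interval contains $[\alpha,\sigma]$. Modulo $2\pi$, every swing thus starts in $(\sigma-2\pi,\alpha)$, stays below $\Lambda$, and does not pass $B$. Using reflection as well, after any zero of $v$ we have

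$$v\le0\ \text{ for }\delta\in(B,\sigma],\qquad v\ge0\ \text{ for }\delta\in[-\sigma,-B)\pmod{2\pi}.\tag{IV.9}$$

The same barrier shows that $P$ maps $[0,\pi]$ into $[\alpha_\rho,B]$. The map $P$ is continuous, because the motion defining it either crosses $v=0$ transversally or tends to the asymptotically stable equilibrium $(\alpha_\rho,0)$. Hence $A_\rho$ exists, and $P(A)<A$ for $A>A_\rho$.

*Step 3: the alternative.* If $v\ne0$ eventually, (IV.8) gives (a) or (b). So let $v$ have arbitrarily late zeros. By (IV.9), after such a zero $\delta$ cannot leave an interval $(-\sigma,\sigma)+2n\pi$ once it is inside. If it never enters one, it stays within $\alpha<\pi/2$ of an odd multiple of $\pi$, which gives (b).

Otherwise take $n=0$ and put $L:=\limsup|\delta|\le\sigma$. Let $\varepsilon>0$ satisfy $L+\varepsilon<\sigma_\rho$. Every late swing starts in $(-L-\varepsilon,\alpha_\rho)$, and so stays below the $\rho$-orbit issuing from rest at $-L-\varepsilon$. Therefore, eventually, $v\le0$ whenever $\delta>P(L+\varepsilon)$.

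If $\limsup\delta>P(L+\varepsilon)$, then $\delta$ would decrease to a limit in $(\alpha_\rho,\sigma]$, contradicting (IV.8). With reflection, this proves $L\le P(L+\varepsilon)$. Letting $\varepsilon\to0$ gives $L\le P(L)$, so $L\le A_\rho$.

In all cases $\delta$ is bounded. Then $\int_t^{t+1}x$ and $\dot x$ are bounded for large $t$, so $x$ is bounded. The last assertion follows from Proposition III.3, applied to a sequence $\beta\uparrow\pi/2$. ∎

Neither constant in this proposition can be improved.

**Proposition IV.4.** If $\rho>\rho_S(k)$, there are a periodic $\omega$ with $|\dot\omega|\le\rho$ and a solution whose phase error gains $2\pi$ in every period. If $0<\rho<\rho_S(k)$, the alternative in Proposition IV.3 fails when $A_\rho$ is replaced by a smaller number.

*Proof.* Let $\kappa:=\rho-\rho_S>0$. Choose $d\in(0,1)$ so small that

$$k\sqrt{\kappa d}+d\le\kappa/2,\qquad (k+2)d<\sqrt{\kappa d}.$$

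Proposition IV.1 gives $\lambda\in(0,\rho_S]$ and a periodic $\lambda$-orbit with $\Gamma(\sigma)\le d$. By (IV.1), $|\Gamma'|\le k+1$ wherever $\Gamma\ge|\delta-\sigma|$. Hence $\Gamma(\sigma\pm d)\le(k+2)d$.

The speed profile $\Psi(\delta):=\sqrt{\kappa|\delta-\sigma|}$ thus exceeds $\Gamma$ at $\sigma\pm d$. It is produced by the input $u=\pm\kappa/2+k\Psi\cos\delta+\sin\delta$, which satisfies $|u-\lambda|\le\kappa$ for $|\delta-\sigma|\le d$.

Follow $\min\{\Gamma,\Psi\}$ within distance $d$ of $\sigma$ modulo $2\pi$, and follow $\Gamma$ elsewhere. This moves the system from rest at $\sigma-2\pi$ to rest at $\sigma$ in finite time, with $|u|\le\rho$.

Next move smoothly from $\sigma$ to $\pi+\alpha$ and back. On this interval $|\sin\delta|\le\lambda<\rho$, so $|u|\le\rho$ if the motion is slow. Resting at $\sigma$ requires $u=\lambda$, and resting at $\pi+\alpha$ requires $u=-\lambda$. Choose the two resting times so that $\int u\,dt=0$ over the whole maneuver. Repeating the maneuver gives the required periodic $\omega$.

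For the second assertion, suppose first that $A_\rho>\alpha_\rho$. The swing from $-A_\rho$ to $A_\rho$ then takes finite time. Together with its reflection, it forms a periodic solution of amplitude $A_\rho$ with an input of zero mean. If $A_\rho=\alpha_\rho$, take $\delta=A\sin\varepsilon t$ with $0<A<\alpha_\rho$. The corresponding input has zero mean, and $|u|\le\rho$ for small $\varepsilon$. None of these solutions satisfies (b). ∎

**Remark IV.5.** The threshold $\rho_S$ is exact for boundedness of *all* solutions. We do not claim that the slipping solutions above it fill a set of positive measure.

## V. ATAN-PLL

Call each interval $|\delta-2n\pi|<\pi$ a *cell*. Inside a cell, with $\delta$ measured from its center, the conventional ATAN-PLL is linear:

$$\ddot\delta+k\dot\delta+\delta=u .\tag{V.1}$$

Let $h$ be the impulse response of (V.1), so that $\int_0^\infty h=1$. For $k\ge2$, $h\ge0$. For $k<2$, its lobes alternate in sign and their areas decrease with ratio $q:=\exp(-\pi k/\sqrt{4-k^2})$, so $\|h\|_1=(1+q)/(1-q)$. Define

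$$\rho_A(k):=\frac{\pi}{\|h\|_1}=\begin{cases}\pi\tanh\dfrac{\pi k}{2\sqrt{4-k^2}},&k<2,\\[2mm] \pi,&k\ge2.\end{cases}$$

Linear theory identifies $\rho_A$ as the limit for keeping a lock. We show that it is also the limit for acquiring one from any initial condition. Two preliminary propositions are needed.

**Proposition V.1.** Let $|u|\le\rho<\rho_A$. A solution of (V.1) with $|\delta(0)|\le\pi$ and $\dot\delta(0)=0$ satisfies $|\delta(t)|<\pi$ for all $t>0$.

*Proof.* We first check that

$$\|h\|_1\Big|\int_t^\infty h\Big|\le\int_t^\infty|h| .$$

This is an equality for $k\ge2$. For $k<2$, let $j$ be the remaining area of the current lobe and $J$ the area of the next one. The inequality reads

$$\Big|j-\frac J{1+q}\Big|\le\frac{(1-q)j+J}{1+q},$$

and it holds because $0\le qj\le J$.

Since $\delta(t)=\delta(0)\int_t^\infty h+\int_0^th(\tau)u(t-\tau)\,d\tau$, we obtain

$$|\delta(t)|\le\rho_A\int_t^\infty|h|+\rho\int_0^t|h|<\pi .\qquad∎$$

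**Proposition V.2.** The turns with $|u|\le\rho<\rho_A$ satisfy (III.2).

*Proof.* We use a positive concave solution of

$$\Gamma\Gamma'+k\Gamma+\delta=\rho_A\quad\text{on }(-\pi,\pi),\qquad\Gamma(\pi)=0 .\tag{V.2}$$

For $k\ge2$, take $\Gamma=\nu(\pi-\delta)$ with $\nu^2-k\nu+1=0$. For $k<2$, take the speed of the motion released from rest at $-\pi$ with $u\equiv\rho_A$. It stops at $\rho_A+q(\pi+\rho_A)=\pi$. With $e:=\delta-\rho_A$, it satisfies $\Gamma''=-(\Gamma^2+ke\Gamma+e^2)/\Gamma^3<0$.

Integrating (V.2) gives $k\int_{-\pi}^\pi\Gamma\ge2\pi\rho_A$. By concavity, the mean of $\Gamma$ over $[-\delta,\delta]$ is nonincreasing in $\delta$. Hence

$$k\int_{-\delta}^{\delta}\Gamma\ge2\rho_A\delta,\qquad0\le\delta\le\pi .\tag{V.3}$$

On a turn, $vv'+kv+\delta=u$, so

$$(\Gamma^2-v^2)'\ge2(\rho_A-\rho)-2k(\Gamma-v).$$

If $\Gamma^2-v^2$ were positive somewhere, it would have a first later zero, since $\Gamma(\pi)=0$. Just before that zero its derivative would be positive, which is impossible. Thus $v\ge\Gamma$, and (V.3) gives

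$$v(-\delta)^2-v(\delta)^2\ge4(\rho_A-\rho)\delta .$$

Let $x_0\le R$. Since $v(-\pi)=x_0+k\pi$ and $vv'\le2\pi$, we have $v\le V$ for a constant $V=V(R)$. Therefore

$$I=\int_0^\pi\delta\Big(\frac1{v(\delta)}-\frac1{v(-\delta)}\Big)d\delta\ge\frac{2\pi^3(\rho_A-\rho)}{3V^3}.$$

It remains to bound $T$. The time needed to reach $\delta_1:=(\pi+\rho)/2$ is at most $\int_{-\pi}^{\delta_1}d\delta/\Gamma<\infty$. Afterwards $\dot v\le-(\pi-\rho)/2$, so the remaining time is at most $2V/(\pi-\rho)$. ∎

**Proposition V.3.** Let $k>0$ and let Assumptions II.2 and II.3 hold with $\rho<\rho_A(k)$. Then every solution of the ATAN-PLL eventually remains in one cell, and

$$\limsup_{t\to\infty}|\delta(t)-2n\pi|\le\frac{\pi\rho}{\rho_A(k)}\tag{V.4}$$

for some $n\in\mathbb Z$. Any two solutions approach each other exponentially, modulo $2\pi$ in the phase. The bound (V.4) cannot be lowered.

If $\rho>\rho_A(k)$, there is a periodic $\omega$ with $|\dot\omega|\le\rho$ for which every solution changes cell infinitely often.

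*Proof.* Consider only times after which $|u|\le\rho<\pi$. The set $Z$ of times at which $\delta$ is an odd multiple of $\pi$ is closed and null. Suppose it is unbounded.

On each complementary interval with both ends in $Z$, equation (V.1) holds and the solution ends on the boundary of the cell. By Proposition V.1, $v$ vanishes neither inside this interval nor, as a one-sided limit, at its left end. The solution therefore crosses the whole cell monotonically.

By continuity, only finitely many crossings occur in bounded time. Since $Z$ is null, they are consecutive. A forward crossing ends with $x\ge k\pi$, whereas a backward crossing starts with $x<k\pi$. By this and its reflection, all crossings have the same direction. This contradicts Propositions V.2 and III.2.

So $Z$ is bounded and (V.1) holds eventually. This gives the exponential convergence and the bound $\rho\|h\|_1$, which is (V.4).

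For sharpness, let $u$ be a symmetric square wave of amplitude $\rho_1$, so that $\omega$ is periodic. If $k<2$ and the half-period is $2\pi/\sqrt{4-k^2}$, the periodic response of (V.1) has amplitude $\rho_1\|h\|_1$. If $k\ge2$, its amplitude tends to that value as the period grows. Taking $\rho_1=\rho$ shows that (V.4) is optimal.

If $\rho>\rho_A$, take $\rho_1\in(\rho_A,\rho]$ with $\rho_1\neq\pi$, and a period for which the amplitude exceeds $\pi$. The set $Z$ is again null. A solution that eventually stayed in the closure of one cell would obey (V.1) and converge to the periodic response, which is impossible. ∎

**Remark V.4.** The ultimate bound in [1, Section V] is stated without a restriction on the size of the RoCoF. One is needed, since by (II.1) a constant RoCoF larger than $\pi K_I$ makes the frequency error diverge from every initial condition.

## VI. Example

We evaluate the formulas for the gains $K_P=200$ and $K_I=10^3$ used in [1], for which $k\approx6.32$.

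For the ATAN-PLL the threshold is $\pi K_I$ rad/s², that is, $500$ Hz/s. Under any bounded frequency with RoCoF at most $1$ Hz/s, every solution locks, with an ultimate phase error of at most $2\pi\cdot10^{-3}$ rad. For an SRF-PLL with the same effective gains, (IV.3) places the threshold between $93$ and $160$ Hz/s.

The low-inertia disturbance simulated in [1] is a damped sinusoid, so it is bounded and its derivative tends to zero. Corollary III.5 then gives exact asymptotic synchronization for all positive gains and all $\Phi$ satisfying Assumption II.1. This holds from every initial condition for the gATAN-PLL, and from almost every one for the gSRF-PLL.

## VII. Conclusions

On a strong grid, the (almost) global synchronization of the passivity-based PLLs of [1] does not require a constant frequency. It holds under a vanishing RoCoF and an optimal square-root growth condition, and up to a small error when the RoCoF is small. For the two conventional loops, the exact RoCoF thresholds are $K_I\rho_S$ and $K_I\rho_A$.

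Several questions remain open. We have not settled the behavior exactly at the two thresholds, and the margin $\rho_\varepsilon$ for a general $\Phi$ is not explicit. We do not know whether almost all solutions of the SRF-PLL still lock slightly above $\rho_S$. Weak grids, where the measured voltage depends on the state of the PLL, are not covered.
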